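# The value of incomplete cases in quantile regression with a nonignorable missing covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the incomplete cases are worth in quantile regression when a bounded continuous covariate is nonignorably missing and no parametric model for missingness is assumed. Their worth is the fraction $G_n$ of extra subjects that a complete-case analysis needs in order to match the most powerful uniformly valid test. For regular error densities with polynomial tails, $G_n$ stays away from zero if and only if the logarithmic integral of the characteristic function converges. For symmetric stable errors, this happens exactly when the index is below one. For Student and normal errors the gain vanishes, but very slowly. We find its leading term, including the constant: the order is $(\log\log n)^{-\nu}$ for Student errors with $\nu$ degrees of freedom, and $(\log\log n/\log n)^{3/2}$ for normal errors.

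## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is a standard tool for skewed or heavy-tailed responses. It is often applied to surveys in which a sensitive covariate goes unreported. Let $Y$ be the response, $X$ a scalar covariate that may be missing, and $Z$ a vector of fully observed covariates. With $W=(1,X,Z^\top)^\top$, the model is
$$Q_\tau(Y\mid X,Z)=\beta_0^*+\beta_1^*X+Z^\top\beta_2^*=W^\top\beta^*. \tag{1}$$
We observe $n$ independent copies of $(Y,\delta X,Z,\delta)$, where $\delta=1$ if $X$ is recorded and $\delta=0$ otherwise. Missingness may depend on $X$ itself, subject to
$$Y\perp\delta\mid X,Z. \tag{2}$$

Under (2), complete-case analysis (CCA) is valid (Little and Zhang, 2011), but it discards the responses of the incomplete cases. Bartlett et al. (2014) and Xie and Zhang (2017) improved on it in mean regression by modelling $P(\delta=1\mid Y,Z)$. Yuan and Dong (2017) did so in quantile regression with bounded covariates, using empirical likelihood weights. Che et al. (2020) allowed other features of the data distribution to be modelled. Each improvement rests on an added model, which leaves open how much information the incomplete cases carry by themselves.

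Assumption (2) makes $Y$ a shadow variable for $X$ (D'Haultfoeuille, 2010; Miao et al., 2015), and so leads to an ill-posed integral equation. Chen and Santos (2018) showed that first-order efficiency gains require local overidentification. Graham and Rotnitzky (2026) studied tangent spaces and local inference for such equations. These results are phrased in terms of ranges and null spaces of operators. They do not say which error distributions give a gain in (1), or how large the gain is when its first-order term is zero.

In this paper, we address both questions. We give a criterion for a first-order gain in terms of the characteristic function of the error. We then find the exact size of the gain for Student and normal errors, where the first-order term is zero. For example, take Cauchy errors, the intercept of a median regression, and a fraction $p$ of complete cases chosen at random. Then the incomplete cases are worth $(1+o(1))(1-p)n/\log\log n$ extra subjects.

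Several ideas come from earlier work. Our measure of worth is the deficiency of Hodges and Lehmann (1970). For second-order semiparametric theory, see Dalalyan et al. (2006). Golubev and Levit (1996) found a logarithmic second-order gain for a distribution function that is assumed to be analytic; our tests assume no smoothness in $y$. The logarithmic integral comes from the work of Krein and Levinson on trigonometric approximation (see Dym and McKean, 1976). Quasi-analyticity was used for identification with bounded regressors by Gaillac and Gautier (2021). The scale $\log n/\log\log n$ is familiar from moment matching in normal mixtures (Cai and Low, 2011).

Section 2 defines the gain, constructs a test and states the results. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

## 2. The gain from the incomplete cases

Let $(X,Z)\in[0,1]^d$, with $Z$ absent if $d=1$. Fix $\tau\in(0,1)$, a level $\alpha\in(0,1/2)$, an integer $s\ge d/2+2$ and a constant $B$. Write
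$$r(X,Z)=\frac{P(\delta=0\mid X,Z)}{P(\delta=1\mid X,Z)},\qquad \mathcal R=\{r\ge0:\|r\|_{C^s}\le B\},\qquad k_n=\frac{\log n}{\log\log n}.$$
Let $\mathcal M(b)$ consist of all laws that satisfy (2), have odds in $\mathcal R$, and have $P(Y<W^\top b\mid X,Z)=\tau$. Nothing else is assumed about the law of $Y$ given $(X,Z)$.

We evaluate power at a fixed law $P$ satisfying the following conditions.

- **C1.** $Y=W^\top\beta^*+\varepsilon$, where $\varepsilon$ is independent of $(X,Z,\delta)$ and $\beta_1^*>0$.
- **C2.** The density $f$ of $\varepsilon$ is Lipschitz near $0$, with $f(0)>0$ and $\int_{-\infty}^0f=\tau$.
- **C3.** The odds $r$ are positive on $[0,1]^d$, and $\|r\|_{C^s}<B$.
- **C4.** $P(X\in dx,\delta=1\mid Z=z)$ has a density in $x$ that is positive and $C^s$ in $(x,z)\in[0,1]^d$. The matrix $E(\delta WW^\top)$ is positive definite.

A negative slope is covered by replacing $X$ with $1-X$. Fix a direction $h\neq0$ and put
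$$b_n=\beta^*-h/\sqrt n,\qquad \psi(e)=\tau-I(e<0),\qquad a=\frac{f(0)W^\top h}{\tau(1-\tau)},\qquad \mathcal I=\tau(1-\tau)E(\delta a^2).$$
Thus $\mathcal I=h^\top\Sigma_C^{-1}h$, where $\Sigma_C$ is the asymptotic covariance of the CCA estimator.

Let $\Pi_n$ be the supremum of the power at $P$ over all tests of size at most $\alpha$ on $\mathcal M(b_n)$. With $z_\alpha=\Phi^{-1}(1-\alpha)$, define the **gain** $G_n$ by
$$\Pi_n=\Phi\left(\sqrt{\mathcal I(1+G_n)}-z_\alpha\right). \tag{3}$$
For tests that see only the $\delta_i$ and the complete cases, the corresponding quantity is $O(k_n^{-7/4})$; see the end of the proof of Lemma 5.2. So CCA needs about $nG_n$ extra subjects to reach the power $\Pi_n$.

We now construct a test that uses the incomplete cases. By (2),
$$E\{1-\delta-\delta r(X,Z)\mid Y,X,Z\}=0. \tag{4}$$
Let $\mathbb P_n$ denote the sample average. For a working function $u$ of $(Y,Z)$ and a candidate $\tilde r\in\mathcal R$, define
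$$S(\tilde r)=\delta a\,\psi(Y-W^\top b_n)+\{1-\delta-\delta\tilde r(X,Z)\}u,$$
$$\hat{\mathcal R}=\Big\{\tilde r\in\mathcal R:\int_{|\xi|\le1}\big|\mathbb P_n(1-\delta-\delta\tilde r)e^{i\xi^\top(Y,Z)}\big|^2d\xi\le n^{-1/2}\Big\}.$$
Using the device of Berger and Boos (1994), we reject when
$$\sqrt n\,\mathbb P_nS(\tilde r)>(z_\alpha+k_n^{-2})\{\mathbb P_nS(\tilde r)^2+n^{-1/8}\}^{1/2}\quad\text{for all }\tilde r\in\hat{\mathcal R}. \tag{5}$$
For large $n$, this test is valid for any $u$ bounded by $n^{o(1)}$. All the gains below are achieved by (5) with a suitable $u$.

Put $L=\beta_1^*$ and $T=LX$. We write functions of $(X,Z)$ as functions of $t\in[0,L]$ indexed by $z$. We write functions of $(Y,Z)$ in terms of the value $y$ of $Y-\beta_0^*-Z^\top\beta_2^*=T+\varepsilon$. Let $g_z(t)dt=P(T\in dt,\delta=1\mid Z=z)$, and define
$$w_z=a_zr_zg_z,\qquad v_z=w_z*(\psi f),\qquad m_z=\{r_z(1+r_z)g_z\}*f.$$
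Finally, let $\hat f(\xi)=Ee^{i\xi\varepsilon}$ and
$$\mathcal K(f)=\int_{-\infty}^{\infty}\frac{-\log|\hat f(\xi)|}{1+\xi^2}\,d\xi.$$
One more condition is used for the converse part of the first theorem.

- **C5.** For some $\nu>0$, $f(y)(1+|y|)^{1+\nu}$ is bounded away from $0$ and $\infty$. The function $|\hat f|$ is positive and nonincreasing on $[0,\infty)$.

**Theorem 2.1.** *Assume C1–C4.*

*(a) If $\mathcal K(f)<\infty$ and $Ee^{c|\varepsilon|}=\infty$ for every $c>0$, then $\liminf G_n>0$.*

*(b) If C5 holds and $\mathcal K(f)=\infty$, then $G_n\to0$.*

**Corollary 2.2.** *Under C1–C5, there is a first-order gain if and only if $\mathcal K(f)<\infty$. For symmetric stable errors of index $\nu\in(0,2)$, shifted to satisfy C2, this holds if and only if $\nu<1$.*

The corollary is immediate, since C5 excludes exponential moments and a stable law has $-\log|\hat f(\xi)|=c|\xi|^\nu$. The criterion does not involve $\tau$, $h$, the design or the missingness mechanism.

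The next two theorems give the gain in two cases where its limit is zero. The error scale is normalised by rescaling $Y$.

**Theorem 2.3.** *Assume C1–C4, and let $\varepsilon$ be a Student variable $t_\nu$, $\nu>0$, minus its $\tau$-quantile. Then*
$$\mathcal I\,G_n=\{\kappa_t+o(1)\}\,P\Big(t_\nu>\frac{2\sqrt\nu}{\pi}\log\log n\Big),$$
*where*
$$\kappa_t=\{\tau^2+(1-\tau)^2\}\,E\left[\frac{[E\{(1-\delta)a\mid Z\}]^2}{E(r\mid Z)}\right].$$

The constant $\kappa_t$ is positive unless $E(W^\top h\mid Z,\delta=0)=0$ almost surely. The proof shows that, to leading order, the information comes from the incomplete cases whose residuals exceed $(2\sqrt\nu/\pi)\log\log n$ in absolute value.

**Theorem 2.4.** *Assume C1–C4, and let $\varepsilon$ be a standard normal variable minus its $\tau$-quantile. Then*
$$\mathcal I\,G_n=\{\kappa_N+o(1)\}\Big(\frac{\log\log n}{\log n}\Big)^{3/2},\qquad \kappa_N=\frac{f(0)^2}{3\pi}E\left\{\frac{w_Z(0)^2}{m_Z(0)}+\frac{w_Z(L)^2}{m_Z(L)}\right\}>0.$$

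Here the information has a different source. The jump of the quantile score, combined with the endpoints of the covariate range, gives $v_z$ two corners. No change in the odds can imitate these corners at frequencies above $\sqrt{k_n}$.

In particular, for normal and Student errors, any first-order gain from modelling $P(\delta=1\mid Y,Z)$ is due entirely to that added assumption.

## 3. Examples

**Cauchy and normal errors.** Let $Z$ be absent, $X$ uniform, $\tau=1/2$ and $h=(1,0)^\top$. Let $\delta$ be independent of $X$ with $P(\delta=1)=p$. Substitution in Theorems 2.3 and 2.4 gives
$$G_n\sim\frac{1-p}{\log\log n}\quad\text{(Cauchy)},\qquad G_n\sim\frac{4(1-p)}{3\pi^2L\{\Phi(L)-1/2\}}\Big(\frac{\log\log n}{\log n}\Big)^{3/2}\quad\text{(normal)}.$$

**Lognormal errors.** If $\varepsilon$ is bounded below, then after a shift $\hat f$ extends to a nonzero bounded analytic function on the upper half-plane. Hence $\mathcal K(f)<\infty$. By Theorem 2.1(a), shifted lognormal or Pareto errors give a first-order gain at every quantile level.

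**Laplace errors.** Here $\mathcal K(f)<\infty$, but exponential moments exist. At the median, $\psi f=-f'/2$. Approximate $w$ in $L^1$, uniformly in $z$, by a smooth $\tilde w$ vanishing near $t=0$ and $t=L$. Lemma 5.2 with $u=0$ and $H=-\partial_t\tilde w/2$ then gives $G_n\to0$. So the moment condition in Theorem 2.1(a) cannot be dropped.

If $\tau>1/2$, the mode $y_0$ of $f$ is negative. All translates $f(y-t)$, $t\in[0,L]$, are then proportional to $e^{-y}$ on $y>L+y_0$. However, $e^yv_z(y)$ has derivative proportional to $e^yw_z(y)$ just below $L$. Thus $v_z$ lies outside the closed span of the translates whenever $w_z\not\equiv0$. The last paragraph of the proof of Theorem 2.1(a) gives $\liminf G_n>0$. The case $\tau<1/2$ is symmetric.

## 4. Conclusions

Without a parametric missingness model, the value of the incomplete cases depends on fine properties of the error distribution. A logarithmic integral decides whether there is a first-order gain. When the errors are Student or normal, the gain vanishes only at an iterated-logarithmic or logarithmic rate.

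The results are asymptotic statements about the power envelope at location-shift laws. The validity of (5) does not depend on choosing its working functions correctly, but the optimal choices depend on $P$. We have not proved that a single data-driven choice attains all the envelopes.

## 5. Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$ or $z$. For a weight $\omega$, put $\|u\|_\omega^2=E\int u(y,Z)^2\omega_Z(y)\,dy$, with $0/0=0$. Define
$$J(u)=2E\int u(y,Z)v_Z(y)\,dy-\|u\|_m^2.$$
Note that $|v_z|\le Cm_z$. We first prove four lemmas.

**Lemma 5.1.** *Assume C1–C4. Suppose $\|u_n\|_\infty\le n^{o(1)}$, $E(u_n^2\mid X,Z)\le C$ and $|E(u_n\mid X,Z)|\le n^{-1/2-c}$. Then*
$$\mathcal I\,G_n\ge J(u_n)-O(k_n^{-7/4}).$$

***The proof of Lemma 5.1.*** We use test (5) with $u=u_n$.

*Size.* Let $Q\in\mathcal M(b_n)$ have odds $r_Q$. By (4) and Markov's inequality, $r_Q\in\hat{\mathcal R}$ with probability $1-O(n^{-1/2})$. The variable $S(r_Q)$ has mean zero and is bounded by $n^{o(1)}$. Let $\varsigma^2$ be its variance.

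If $\varsigma^2\le n^{-1/4}$, Chebyshev's inequality bounds the probability of the inequality in (5) at $r_Q$ by $Cn^{-1/8}$. Otherwise we use two facts: $\mathbb P_nS(r_Q)^2+n^{-1/8}\ge\varsigma^2$ with probability $1-O(n^{-1/2})$, and the Berry–Esseen error is $n^{-3/8+o(1)}$. In both cases the size is at most $1-\Phi(z_\alpha+k_n^{-2})+O(n^{-1/8})$, uniformly in $Q$. This is below $\alpha$ for large $n$.

*The diameter of $\hat{\mathcal R}$ under $P$.* The class $\mathcal R$ has sup-norm entropy at most $C\epsilon^{-d/s}$. Hence the empirical process in the definition of $\hat{\mathcal R}$ has expected squared supremum $O(1/n)$, uniformly in $\xi$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.1). With probability $1-O(n^{-1/2})$, every $\rho=\tilde r-r$ with $\tilde r\in\hat{\mathcal R}$ therefore satisfies
$$\int_{|\xi|\le1}|E\delta\rho e^{i\xi^\top(Y,Z)}|^2d\xi\le4n^{-1/2}.$$
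By C1, this expectation is $\hat f(\xi_1)e^{i\xi_1\beta_0^*}$ times $E\delta\rho e^{i\omega^\top(X,Z)}$, where $\omega$ is an invertible linear function of $\xi$. The last factor is Lipschitz in $\omega$, and $\hat f$ does not vanish near $0$. So for some $\omega_0\in(0,1]$ and $c_0>0$,
$$|E\delta\rho e^{i\omega^\top(X,Z)}|\le n^{-c_0}\qquad(|\omega|\le\omega_0).$$

Let $N=\lfloor c_0k_n/2\rfloor$. Apply the map $x\mapsto\sin(\omega_0x/N)/\sin(\omega_0/N)$ to each coordinate of the cube. Its inverse has derivatives bounded uniformly in $N$. By Jackson's theorem, a polynomial $p$ of total degree at most $N$ in the new coordinates satisfies $\|\rho-p\|_\infty\le CN^{-s}$.

Being bounded on the cube, $p$ has absolute coefficient sum at most $C^N$. It is therefore an exponential sum in the old coordinates, with frequencies $|\omega|\le\omega_0$ and absolute coefficient sum at most $(CN)^N=n^{c_0/2+o(1)}$. Consequently
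$$E\delta\rho^2\le CN^{-s}(E\delta\rho^2)^{1/2}+n^{-c_0/3},\qquad\text{so}\qquad(E\delta\rho^2)^{1/2}\le Ck_n^{-s}.$$

*Power.* Consider the class of functions $\delta\rho u$, with $\rho\in\mathcal R-r$ obeying the last bound. It has $L^2$ radius $Ck_n^{-s}$, bracketing entropy at most $C\epsilon^{-d/s}$ and envelope $n^{o(1)}$. By Lemma 3.4.2 and Theorem 2.14.5 of van der Vaart and Wellner (1996), the supremum of its empirical process has $L^8$ norm $O(k_n^{-s+d/2})=O(k_n^{-2})$. This supremum is thus at most $k_n^{-7/4}$ with probability $1-O(k_n^{-2})$.

Also, $\sqrt n|E\delta\rho u|\le Cn^{-c}$ and $|ES(r+\rho)^2-ES(r)^2|\le Ck_n^{-s}$. The entropy bound gives $E\sup_{\tilde r}|\mathbb P_nS(\tilde r)^2-ES(\tilde r)^2|\le n^{-1/2+o(1)}$. Direct calculation gives
$$\sqrt n\,ES(r)=\mathcal I+O(n^{-1/2}),\qquad ES(r)^2=\mathcal I-J(u)+O(n^{-1/4}),$$
$$\mathcal I-J(u)=E\delta\{(a\psi(\varepsilon)-ru)^2+ru^2\}\ge\mathcal I/(1+B).$$
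Outside an event of probability $O(k_n^{-2})$, the test therefore rejects whenever
$$\sqrt n\,\mathbb P_nS(r)>z_\alpha\{\mathcal I-J(u)\}^{1/2}+Ck_n^{-7/4}.$$
The Berry–Esseen theorem and (3) give $\mathcal I(1+G_n)\ge\mathcal I^2/\{\mathcal I-J(u)\}-O(k_n^{-7/4})$. The ratio is at least $\mathcal I+J(u)$. ∎

**Lemma 5.2.** *Assume C1–C4. Let $u_n$ be uniformly bounded. Let $H_n(t,z)$, $t\in[0,L]$, satisfy $\|H_n\|_{C^s}\le n^{1/2-c}$. Put $\bar u_n=E\{u_n\mid X,Z,I(\varepsilon<0)\}$ and*
$$\epsilon_n=\|v-H_n*f-u_nm\|_{1/m}+(E\bar u_n^2)^{1/2}.$$
*If $\epsilon_n$ is bounded, then $\mathcal I\,G_n\le(\|u_n\|_m+C\epsilon_n)^2+O(n^{-c'})$ for some $c'>0$.*

***The proof of Lemma 5.2.*** We drop the index from $u_n$ and $H_n$ and construct a null law close to $P$. Let
$$\ell=(1+n^{-1/2}ru)\,\gamma_\pm(X,Z),$$
with $\gamma_-$ used on $\{Y<W^\top b_n\}$ and $\gamma_+$ on its complement. Choose these factors so that $\ell\,dP$ gives the two events conditional masses $\tau$ and $1-\tau$. Define $Q$ by
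$$dQ/dP\ \propto\ \{1+n^{-1/2}(1-\delta)H/(rg)\}\,\ell.$$
This law satisfies (2), has the required quantile, and has odds $r+n^{-1/2}H/g$. By C3 and C4, $Q\in\mathcal M(b_n)$ for large $n$.

Let $\bar u_\pm$ be the values of $\bar u$ on the two signs of $\varepsilon$. By C2,
$$\gamma_-=1+n^{-1/2}\{(1-\tau)a-r\bar u_-\}+O(1/n),\qquad\gamma_+=1-n^{-1/2}(\tau a+r\bar u_+)+O(1/n).$$
The events $\{Y<W^\top b_n\}$ and $\{\varepsilon<0\}$ differ by probability $O(n^{-1/2})$. Thus $\sqrt n(\ell-1)$ is bounded and lies within $O(n^{-1/4})$ in $L^2(P)$ of
$$S_1=-a\psi(\varepsilon)+r(u-\bar u).$$

Let $\Lambda$ be the conditional expectation, given the observed data, of the unnormalised ratio defining $Q$. Then $|\Lambda-1|\le Cn^{-c}$. Put $m^{(j)}=(r^jg)*f$, so that $m=m^{(1)}+m^{(2)}$, and put $\Delta=v-H*f-um$. Up to an $L^2$ error $O(n^{-c'})$, $\sqrt n(\Lambda-1)$ equals $S_1$ on $\{\delta=1\}$. On $\{\delta=0\}$ it equals
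$$E\{S_1+H/(rg)\mid Y,Z,\delta=0\}=-u-\Delta/m^{(1)}-E(r\bar u\mid Y,Z,\delta=0).$$
The first part has second moment at most $\mathcal I+\|u\|_{m^{(2)}}^2$. The second has $L^2$ norm at most $\|u\|_{m^{(1)}}+C\epsilon_n$. Therefore
$$\sigma_n^2:=n\operatorname{Var}(\Lambda/E\Lambda)\le\mathcal I+(\|u\|_m+C\epsilon_n)^2+O(n^{-c'}).$$
Taking the covariance with $\delta a\psi(\varepsilon)$ shows that $\sigma_n^2\ge\mathcal I-o(1)$.

The sample log-likelihood ratio has mean $\sigma_n^2/2$ under $Q$, mean $-\sigma_n^2/2$ under $P$, and variance $\sigma_n^2$ under both, up to errors $O(n^{-c})$. Its summands are $O(n^{-c})$. The Neyman–Pearson lemma and the Berry–Esseen theorem give $\Pi_n\le\Phi(\sigma_n-z_\alpha)+O(n^{-c})$, which proves the lemma.

For tests that see only the $\delta_i$ and the complete cases, take $u=H=0$. Then $\Lambda=1$ on $\{\delta=0\}$ and $\sigma_n^2=\mathcal I+O(n^{-c'})$. Test (5) with $u=0$, for which $\hat{\mathcal R}$ is not needed, supplies the matching lower bound claimed after (3). ∎

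Under C5, $m_z\asymp f$ and $f*f\le Cf$. The Cauchy–Schwarz inequality gives $(f*A)^2\le(f*f)\{f*(A^2/f)\}$, and hence
$$\|f*A\|_{1/f}\le C\|A\|_{1/f}. \tag{6}$$

In the next two lemmas, $f$ is the unshifted $t_\nu$ density and $\sigma=\sqrt\nu$.

**Lemma 5.3.** *Let $0<\nu'<\nu$ and $\Omega\ge1$. Let $D_\Omega$ have Fourier transform $e^{-\xi^2/\Omega^2}/\hat f(\xi)$. Then, with $C$ independent of $\Omega$,*
$$\|D_\Omega\|_\infty\le e^{C\Omega^2},\qquad|D_\Omega^{(j)}(y)|\le C|y|^{-1-j-\nu'}\quad(j=0,1;\ |y|\ge8\sigma).$$

***The proof of Lemma 5.3.*** For $\xi>0$, $\hat f(\xi)$ is a constant times $\xi^{\nu/2}K_{\nu/2}(\sigma\xi)$. This function is analytic and zero-free in the right half-plane, and is asymptotic there to $c\,\xi^{(\nu-1)/2}e^{-\sigma\xi}$. Near $0$ it is a real even polynomial plus $O(|\xi|^{\nu'})$ (Watson, 1944, Sections 3.7, 7.23 and 15.7). So on the sector $0\le\arg\xi\le\pi/6$,
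$$e^{-\xi^2/\Omega^2}/\hat f(\xi)=p_\Omega(\xi)+O(|\xi|^{\nu'}e^{2\sigma|\xi|}).$$
Here $p_\Omega$ is a real even polynomial of degree at most $\nu'$ with bounded coefficients, and the error bound is uniform in $\Omega$.

The even function $D_\Omega$ is given by
$$D_\Omega(y)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{i\xi y-\xi^2/\Omega^2}/\hat f(\xi)\,d\xi,$$
which yields the first bound. For $y\ge8\sigma$, rotate the contour to $\arg\xi=\pi/6$, where $|e^{i\xi y}|=e^{-|\xi|y/2}$. A term $\xi^{2j}$ contributes $(2j)!(i/y)^{2j+1}$, which is purely imaginary. The remainder contributes $O(y^{-1-\nu'})$, and its derivative in $y$ is $O(y^{-2-\nu'})$. ∎

**Lemma 5.4.** *Let $0<\lambda<2\sigma/\pi$. There is $\eta>0$ such that, for large $n$ and every $|t_0|\le\lambda\log\log n$, some $H$ on $[0,L]$ satisfies*
$$\|H\|_{C^s}\le n^{1/4},\qquad\|H*f-f(\cdot-t_0)\|_{1/f}\le\exp\{-(\log n)^\eta\}.$$

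***The proof of Lemma 5.4.*** Put $U(\zeta)=\int u(y)f(y-\zeta)\,dy$. By the dual formula for the distance to a convex set, the infimum of the error is
$$\sup_{\|u\|_f\le1}\Big\{U(t_0)-n^{1/4}\sup_{\|H\|_{C^s}\le1}\int_0^LHU\Big\}.$$
Choose $\sigma'\in(\pi\lambda/2,\sigma)$. The function $U$ is analytic on $|\operatorname{Im}\zeta|<\sigma$, and $|U(\zeta)|\le C(1+|\zeta|)^{1+\nu}$ on $|\operatorname{Im}\zeta|\le\sigma'$. In particular, $\|U\|_{C^s[0,L]}\le C$.

Taking $H=U/C$ shows that the expression in braces can be positive only if $\int_0^LU^2\le n^{-1/4+o(1)}$. Since $U$ is Lipschitz on $[0,L]$, this forces $|U|\le n^{-1/13}$ there.

Transfer the bounded function $U(\zeta)(\zeta+2i\sigma)^{-1-\nu}$ to the unit disc by $\zeta'=\tanh\{\pi\zeta/(4\sigma')\}$. The two-constants theorem bounds it by $Cn^{-c}$ on $|\zeta'|\le1/2$. The three-circles theorem then bounds it by $Cn^{-c(1-|\zeta'|)}$ throughout the disc. At the image of $t_0$,
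$$1-|\zeta'|\ge e^{-\pi|t_0|/(2\sigma')}\ge(\log n)^{-\pi\lambda/(2\sigma')}.$$
Any $\eta\in(0,1-\pi\lambda/(2\sigma'))$ therefore works. ∎

***The proof of Theorem 2.1.***

(a) Choose $z_0$ in the support of $Z$ with $w=w_{z_0}\not\equiv0$. We claim that $v_{z_0}$ is outside the $L^1$-closed span of $\{f(\cdot-t):0\le t\le L\}$.

Suppose instead that $\mu_j*f\to v_{z_0}$ in $L^1$, for finitely supported signed measures $\mu_j$ on $[0,L]$. The entire functions $F_j=\hat\mu_j$ satisfy $|F_j|\le C/|\hat f|$ on the real line, with $C\ge1$. Each $F_j$ is bounded in the upper half-plane, and $e^{-iL\zeta}F_j(\zeta)$ is bounded in the lower one. The Poisson inequality gives
$$\log^+|F_j(x+iy)|\le L|y|+\frac1\pi\int\frac{|y|}{(x-\xi)^2+y^2}\log\frac C{|\hat f(\xi)|}\,d\xi.$$
Since $\mathcal K(f)<\infty$, the right side is locally integrable in the plane. By subharmonicity, the $F_j$ are locally uniformly bounded. A subsequence thus converges to an entire function $F$ with $F\hat f=\hat v_{z_0}$ on the real line.

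Let $f_+$ and $f_-$ be the restrictions of $f$ to the positive and negative half-lines. Then $\hat v_{z_0}=\hat w\{\tau\hat f_+-(1-\tau)\hat f_-\}$, so
$$A_+\hat f_+=A_-\hat f_-,\qquad A_+=\tau\hat w-F,\qquad A_-=(1-\tau)\hat w+F.$$
The functions $A_\pm$ are entire. Neither vanishes identically, because $A_++A_-=\hat w$ and $\hat f_\pm(0)>0$.

The left side of the identity extends analytically to the upper half-plane and the right side to the lower, both continuously up to the real line. By Morera's theorem they form one entire function $A$. Hence $\hat f$ agrees with the meromorphic function $A/A_++A/A_-$. Being bounded on the real line, it is analytic at $0$. A characteristic function analytic at $0$ has an exponential moment (Lukacs, 1970, Chapter 7). This contradiction proves the claim.

By the Hahn–Banach theorem, some bounded $u_0$ annihilates all these translates and has $\int u_0v_{z_0}>0$. The map $z\mapsto v_z$ is continuous in $L^1$. So for a small neighbourhood $\mathcal N$ of $z_0$ and a small $\epsilon>0$, the function $u=\epsilon u_0(y)I(z\in\mathcal N)$ has $E(u\mid X,Z)=0$ and $J(u)>0$. Lemma 5.1 applies.

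(b) We show that $\{H*f:H\in C_c^\infty(0,L)\}$ is dense in $L^2(dy/f)$. Let $u\in L^2(f\,dy)$ annihilate this set. Then the continuous function $U(t)=\int u(y)f(y-t)\,dy$ vanishes on $[0,L]$.

Take a nonzero Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]$. Since $f*|\chi|\le Cf$, the product $U\chi$ is integrable, and
$$\widehat{U\chi}(\xi)=\int uf_\xi,\qquad f_\xi=f*(\chi e^{i\xi\cdot}).$$
We have $|f_\xi|\le Cf$. By Fourier inversion, also $|f_\xi|\le C|\hat f(\xi-1)|$ for $\xi>1$. Choose $\epsilon>0$ with $\int f^{1-2\epsilon}<\infty$. The Cauchy–Schwarz inequality gives
$$|\widehat{U\chi}(\xi)|\le C|\hat f(\xi-1)|^\epsilon\qquad(\xi>1).$$

We now use Levinson's theorem, as stated by Bhowmik and Ray (2018, Theorem 1.1). Suppose an integrable function has Fourier transform bounded by $Ce^{-\theta(\xi)}$ for $\xi>1$, where $\theta$ increases to infinity and $\int_1^\infty\theta(\xi)\xi^{-2}d\xi=\infty$. If the function vanishes on an interval, it vanishes identically. Thus $U\chi\equiv0$. The zeros of $\chi$ are isolated, so $U\equiv0$.

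The Fourier transform maps $L^2(dy/f)$ onto the Sobolev space of order $(1+\nu)/2>1/2$. That space is an algebra and is stable under composition with smooth maps vanishing at $0$. It contains the nowhere vanishing function $\hat f$, so it contains $\varphi/\hat f$ for every $\varphi\in C_c^\infty$. The inverse transform of $\varphi$ is therefore $f*A$ for some $A\in L^2(dy/f)$. By (6) and Fubini's theorem, $\int u(f*A)=\int AU=0$. Since $u$ is a tempered distribution, $u=0$, and density follows.

The map $z\mapsto v_z$ is continuous into $L^2(dy/f)$. A partition of unity in $z$ thus gives a fixed smooth $H$ with $\|v-H*f\|_{1/m}$ as small as we wish. Lemmas 5.1 and 5.2 with $u=0$ give $G_n\to0$. ∎

***The proof of Theorem 2.3.*** Translate $y$ so that $f$ is the symmetric $t_\nu$ density. Put
$$\bar w=\int w_z=E\{(1-\delta)a\mid Z=z\},\qquad\bar r=\int r_z(1+r_z)g_z=E(r\mid Z=z).$$
Uniformly in $z$, we have $m_z/f\to\bar r$ as $|y|\to\infty$. Likewise $v_z/f$ tends to $\tau\bar w$ at $+\infty$ and to $(\tau-1)\bar w$ at $-\infty$.

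Let $\gamma=\min(\nu,1)/2$ and $\nu'=\nu-\gamma/2$. Since $\int v_z=0$ and $|v_z|\le Cf$,
$$\Big|\int_{-R}^Rv_z\Big|\le CR^{-\nu},\qquad\int_{-R}^R|yv_z|\,dy\le CR^{1-\gamma}. \tag{7}$$

*Lower bound.* Take $\lambda'>\lambda>2\sigma/\pi$ and $R=\lambda'\log\log n$. The Gumbel distribution function $F_\lambda(y)=\exp(-e^{-y/\lambda})$ has characteristic function $\Gamma(1-i\lambda\xi)$, which decays at the exponential rate $\pi\lambda/2>\sigma$. Define $p$ by $\hat p=\Gamma(1-i\lambda\xi)/\hat f$.

Split $\hat p$ with a smooth cutoff equal to one near $0$. The compactly supported part is a $C_c^\infty$ function times $\hat D_1$. The other part is a Schwartz function, by Stirling's formula and Cauchy's estimates. Lemma 5.3 gives $|p(y)|\le C(1+|y|)^{-1-\nu'}$. Hence $u_\lambda(y)=\int_{-\infty}^yp$ is bounded, tends to $1$ at $+\infty$, and satisfies $u_\lambda*f=F_\lambda$. Set
$$u=(\bar w/\bar r)\{\tau u_\lambda(y-R)+(\tau-1)u_\lambda(-y-R)\}.$$
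Then $|E(u\mid X,Z)|\le C\exp\{-e^{(R-L)/\lambda}\}\le1/n$ for large $n$.

Let $u^0$ be obtained by replacing $u_\lambda$ with the indicator of $(0,\infty)$. Then $\|u^0\|_m^2=O(R^{-\nu})$ and $J(u^0)=\{\kappa_t+o(1)\}P(t_\nu>R)$.

The error $\Delta(y)=u_\lambda(y-R)-I(y>R)$ is bounded by $C(1+|y-R|)^{-\nu'}$. Splitting at $|y-R|=R/2$ gives $\int\Delta^2f=o(R^{-\nu})$. By the Cauchy–Schwarz inequality, the integral of $\Delta v_z$ over $|y|>R/2$ is $o(R^{-\nu})$. On $|y|\le R/2$ we have $|\Delta|\le CR^{-\nu'}$ and $|\Delta'|\le CR^{-1-\nu'}$. By (7), the integral over this region is $O(R^{-\nu'-\gamma})=o(R^{-\nu})$.

The same estimates hold for $\Delta(-y)$. Thus $J(u)=J(u^0)+o(R^{-\nu})$, and Lemma 5.1 gives
$$\mathcal I\,G_n\ge\{\kappa_t+o(1)\}P(t_\nu>\lambda'\log\log n).$$

*Upper bound.* Take $0<\lambda'<\lambda<2\sigma/\pi$, $R=\lambda'\log\log n$ and $R'=\lambda\log\log n$. Let $u=(v/m)I(|y|>R)$, which is bounded. Then
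$$\|u\|_m^2=\{\kappa_t+o(1)\}P(t_\nu>R),\qquad|\bar u|\le CR^{-\nu}.$$
By Lemma 5.2, it suffices to approximate $v_z^R=v_zI(|y|\le R)$ by an admissible $H*f$, with error $o(R^{-\nu/2})$ in $L^2(dy/f)$.

Let $\Omega=R^{2+2\nu}$ and $A_z=D_\Omega*v_z^R$. Then $f*A_z$ is the convolution of $v_z^R$ with the $N(0,2/\Omega^2)$ density. The functions $v_z^R$ have uniformly bounded variation and are supported in $[-R,R]$. Hence
$$\|f*A_z-v_z^R\|_{1/f}^2\le CR^{1+\nu}/\Omega=CR^{-1-\nu}.$$
For $|t|>R'$, Lemma 5.3 and (7) give $|A_z(t)|\le CR^{-\gamma}|t|^{-1-\nu'}$. By (6), discarding this part of $A_z$ changes $f*A_z$ by a function of squared norm at most
$$CR^{\nu-2\nu'-2\gamma}=CR^{-\nu-\gamma}.$$

For $|t|\le R'$, let $H^{(t)}$ be given by Lemma 5.4. By continuity of translation, we may take it piecewise constant in $t$ at the cost of doubling the error. Put
$$H(\cdot,z)=\int_{-R'}^{R'}A_z(t)H^{(t)}\,dt.$$
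The function $A_z(t)$ is linear in $w_z$, so it and its $z$-derivatives up to order $s$ are bounded by $e^{C\Omega^2}$. Since $\Omega^2$ is a power of $\log\log n$, we have $\|H\|_{C^s}\le n^{1/4+o(1)}$. The remaining approximation error is at most $CR'e^{C\Omega^2}\exp\{-(\log n)^\eta\}=o(R^{-\nu/2})$. Thus
$$\mathcal I\,G_n\le\{\kappa_t+o(1)\}P(t_\nu>\lambda'\log\log n).$$

The Student tail is regularly varying. Letting $\lambda'\to2\sigma/\pi$ in both bounds completes the proof. ∎

***The proof of Theorem 2.4.*** Let $q=\Phi^{-1}(\tau)$ and $l=L/2$. Translate $t$ and $y$ so that $t\in[-l,l]$ and $f$ is the standard normal density $\phi$. Then $m_z\ge c\phi$, and
$$v_z(y)=\int_{-l}^lw_z(t)\{\tau-I(t>y-q)\}\phi(y-t)\,dt.$$
The derivative $v_z'$ jumps at $y_1=q-l$ and $y_2=q+l$. The jumps are $-2c_1(z)$ and $-2c_2(z)$, where
$$c_1=-\phi(q)w_z(-l)/2,\qquad c_2=\phi(q)w_z(l)/2.$$
Consequently, uniformly in $z$:

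- (i) $v_z-\sum_jc_je^{-|y-y_j|}$ is bounded in the Sobolev space of order two on $\mathbb R$.
- (ii) $v_z/\phi-\sum_jc_j\phi(y_j)^{-1}e^{-|y-y_j|}$ has a weak second derivative bounded in $L^2(\phi)$.

Define the high-frequency part of $e^{-|y|}$, and a working function built from it, by
$$e_\Omega(y)=\frac1\pi\int_{|\xi|>\Omega}\frac{e^{i\xi y}}{1+\xi^2}\,d\xi,\qquad u_\Omega=\sum_{j=1}^2\frac{c_j(z)}{m_z(y_j)}e_\Omega(y-y_j).$$
We have $|e_\Omega|\le1/\Omega$. By Plancherel's theorem, $\Omega e_\Omega(\cdot/\Omega)$ converges in $L^2(\mathbb R)$ to a function of squared norm $4/(3\pi)$. Thus $\Omega^3e_\Omega^2\,dy$ converges weakly to a point mass of size $4/(3\pi)$ at $0$.

The spectrum of $u_\Omega$ lies in $|\xi|\ge\Omega$, so the function in (i) contributes $O(\Omega^{-7/2})$ to $\int u_\Omega v_z$. It follows that
$$\|u_\Omega\|_m^2\sim E\int u_\Omega v_Z\sim J(u_\Omega)\sim\kappa_N\Omega^{-3}. \tag{8}$$
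Here $\kappa_N>0$, because a nonzero affine function $a_z$ cannot vanish at both endpoints.

Let $\varphi_j$ be the orthonormal Hermite polynomials in $L^2(\phi)$, and let $\mathcal P_k$ be the projection onto degrees at most $k$. We use three consequences of
$$\frac{\phi(y-t)}{\phi(y)}=\sum_j\frac{t^j\varphi_j(y)}{\sqrt{j!}},\qquad\varphi_j'=\sqrt j\,\varphi_{j-1}.$$

First, the squared moduli of the Hermite coefficients of $e^{i\xi y}$ are Poisson probabilities with mean $\xi^2$. For fixed $\eta\in(0,1)$, Poisson tail bounds and Minkowski's inequality give
$$\|\mathcal P_ke_\Omega(\cdot-y_j)\|_\phi\le e^{-ck}\qquad\text{if }\Omega^2=(1+\eta)k, \tag{9}$$
$$\|(1-\mathcal P_k)\{e^{-|\cdot-y_j|}-e_\Omega(\cdot-y_j)\}\|_\phi\le e^{-ck}\qquad\text{if }\Omega^2=(1-\eta)k. \tag{10}$$
Second, $\|(1-\mathcal P_k)V\|_\phi\le\|V''\|_\phi/k$. Third, for a polynomial $p$ of degree at most $k$, Taylor's formula and $|\varphi_j(0)|\le1$ give
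$$\|p(\cdot+t)\|_\phi\le e^{\sqrt k|t|}\|p\|_\phi,\qquad|p(y)|\le\sqrt{k+1}\,e^{\sqrt k|y|}\|p\|_\phi. \tag{11}$$

*Lower bound.* Let $k=\lceil(1+\eta)k_n\rceil$ and $\Omega^2=(1+\eta)k$. Put
$$p_z=\mathcal P_ku_\Omega(\cdot,z),\qquad u=u_\Omega-p_zI(|y|\le3\sqrt{\log n}).$$
By (9) and (11), $\|u\|_\infty\le n^{o(1)}$ and $E(p_Z^2\mid X,Z)\le e^{-ck}$. Therefore $J(u)=J(u_\Omega)+O(e^{-ck})$.

The truncation changes $E(u\mid X,Z)$ by at most $1/n$, by the Cauchy–Schwarz inequality. Hence
$$|E(u\mid X,Z)|\le\sup_{|t|\le l}\Big|\sum_{j>k}\langle u_\Omega,\varphi_j\rangle_\phi\frac{t^j}{\sqrt{j!}}\Big|+\frac1n\le\frac{C^k}{\sqrt{k!}}+\frac1n=n^{-(1+\eta)/2+o(1)}.$$
Lemma 5.1 and (8) give $\mathcal I\,G_n\ge\{\kappa_N+o(1)\}(1+\eta)^{-3}k_n^{-3/2}$.

*Upper bound.* Let $k=\lfloor(1-\eta)k_n\rfloor$ and $\Omega^2=(1-\eta)k$. Put
$$V_z=\sum_jc_j\phi(y_j)^{-1}e_\Omega(\cdot-y_j),\qquad p_z=\mathcal P_k(v_z/\phi-V_z).$$
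By (ii) and (10), $\|v_z/\phi-V_z-p_z\|_\phi=O(1/k)$.

Let $H(\cdot,z)$ be the polynomial of degree at most $2k$ with moments
$$\int_{-l}^lH(t,z)t^j\,dt=\sqrt{j!}\,\langle p_z,\varphi_j\rangle_\phi\qquad(0\le j\le2k).$$
These moments vanish for $j>k$. They are linear in $w_z$ and bounded by $C\sqrt{k!}\,\|w_z\|_\infty$. The orthonormal Legendre polynomials on $[-l,l]$ of degree at most $2k$ have absolute coefficient sums at most $C^k$. Expanding $H$ in them gives
$$\|H\|_{C^s}\le C^k\sqrt{k!}=n^{(1-\eta)/2+o(1)}.$$

The Hermite coefficients of $(H*\phi)/\phi$ agree with those of $p_z$ up to degree $2k$. The remaining terms have norm at most $C^k\sqrt{k!/(2k)!}=O(1/k)$. Since $m_z\ge c\phi$,
$$\|v-H*\phi-\phi V\|_{1/m}=O(1/k)=o(\Omega^{-3/2}).$$
Moreover,
$$\phi V_z-u_\Omega m_z=\sum_jc_je_\Omega(y-y_j)\Big\{\frac{\phi(y)}{\phi(y_j)}-\frac{m_z(y)}{m_z(y_j)}\Big\}.$$
The square of the factor in braces, divided by $m_z(y)$, is bounded and continuous and vanishes at $y_j$. The concentration of $\Omega^3e_\Omega^2$ therefore gives $\|\phi V-u_\Omega m\|_{1/m}=o(\Omega^{-3/2})$. The same concentration and the Cauchy–Schwarz inequality give
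$$|\bar u_\Omega|\le C\sup_{|t|\le l}\int|u_\Omega(y,Z)|\phi(y-t)\,dy=o(\Omega^{-3/2}).$$

Lemma 5.2 and (8) now give $\mathcal I\,G_n\le\{\kappa_N+o(1)\}(1-\eta)^{-3}k_n^{-3/2}$. Letting $\eta\to0$ in both bounds completes the proof. ∎

## Reference

Bartlett, J.W., Carpenter, J.R., Tilling, K., Vansteelandt, S. 2014. Improving upon the efficiency of complete case analysis when covariates are MNAR. *Biostatistics* 15, 719–730.

Berger, R.L., Boos, D.D. 1994. P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Bhowmik, M., Ray, S.K. 2018. A theorem of Levinson for Riemannian symmetric spaces of noncompact type. arXiv:1808.09710.

Cai, T.T., Low, M.G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Che, M., Han, P., Lawless, J.F. 2020. Improving estimation efficiency for regression with MNAR covariates. *Biometrics* 76, 270–280.

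Chen, X., Santos, A. 2018. Overidentification in regular models. *Econometrica* 86, 1771–1817.

Dalalyan, A.S., Golubev, G.K., Tsybakov, A.B. 2006. Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* 34, 169–201.

D'Haultfoeuille, X. 2010. A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154, 1–15.

Dym, H., McKean, H.P. 1976. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press.

Gaillac, C., Gautier, E. 2021. Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

Golubev, G.K., Levit, B.Y. 1996. Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* 5, 357–368.

Graham, E., Rotnitzky, A. 2026. On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

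Hodges, J.L., Lehmann, E.L. 1970. Deficiency. *Ann. Math. Statist.* 41, 783–801.

Koenker, R., Bassett, G. 1978. Regression quantiles. *Econometrica* 46, 33–50.

Little, R.J., Zhang, N. 2011. Subsample ignorable likelihood for regression analysis with missing data. *J. R. Stat. Soc. C* 60, 591–605.

Lukacs, E. 1970. *Characteristic Functions*, 2nd ed. Griffin.

Miao, W., Tchetgen Tchetgen, E., Geng, Z. 2015. Identification and doubly robust estimation of data missing not at random with a shadow variable. arXiv:1509.02556.

van der Vaart, A.W., Wellner, J.A. 1996. *Weak Convergence and Empirical Processes.* Springer.

Watson, G.N. 1944. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Xie, Y., Zhang, B. 2017. Empirical likelihood in nonignorable covariate-missing data problems. *Int. J. Biostat.* 13, 20160053.

Yuan, X., Dong, X. 2017. Weighted empirical likelihood for quantile regression with nonignorable missing covariates. arXiv:1703.01866.
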